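# The cost of high-order smoothness separates polynomial from circular and spiral movement primitives

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyakov's equations for maximally smooth drawing of order $n$ admit parabolas, circles and certain logarithmic spirals as candidates for geometric movement primitives. This work compares the candidates as $n\to\infty$. Let $T_n$ be the least time in which a fixed regular analytic arc can be drawn from rest to rest with integrated squared $n$-th derivative at most 1. For every arc of a circle, ellipse, hyperbola or logarithmic spiral,
$$T_n\sim \frac{2\ln 2}{\pi}\,n\ln n .$$
No analytic plane arc without inflection points is asymptotically slower. For parabolas and other polynomial curves, $T_n$ has order $n$. Every other algebraic arc free of singular points, in any dimension, has $T_n$ of order $n\ln n$. The same method limits the selective power of Polyakov's criterion. Under his boundary conditions, on these non-polynomial algebraic arcs and on logarithmic spirals, an optimal trajectory accumulates any prescribed regular analytic measurement at a rate that is constant up to an error exponentially small in $n$.

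## Introduction

Two classical models describe the timing of drawing movements. The minimum-jerk model [1], in its version with a prescribed path [2], minimizes the integrated squared third derivative of position. The two-thirds power law [3] prescribes constant equi-affine speed. Richardson and Flash [4] replaced jerk by a derivative of arbitrary order $n$. They treated straight strokes and gave approximate solutions for several periodic paths.

Polyakov [5] asked along which paths the smoothest trajectory of order $n$ accumulates a given geometric measurement at a constant rate. He derived a necessary differential equation for each $n$ and proposed its solutions as candidates for movement primitives. Straight and parabolic segments already had empirical support [1, 6]. As further candidates he singled out circles, logarithmic spirals and two screw lines.

Later studies obtained power laws from the minimum-jerk model [7] and introduced other Lagrangians whose extremals can obey the two-thirds law [8]. I know of no earlier determination of how the least cost along a curved path grows with $n$.

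Here that growth is found, with the exact constant for circles and logarithmic spirals. The candidates fall into two classes, and the plane candidates added in [5] are asymptotically the most expensive of all analytic plane arcs without inflections. A further result shows that the criterion of [5] loses its ability to select shapes at high orders, within a large class of paths, once a fixed tolerance is allowed.

Several ideas come from elsewhere. The lower bounds are related to the Denjoy–Carleman theorem [9, §1.3] and use Nevanlinna's estimate of the logarithmic derivative [10]. The construction uses Ehrenpreis-type cutoffs [9, §§1.3–1.4] and a quadratic interaction of fast oscillations in the spirit of Nash [11]. That free parametrization can raise the order of approximation of a plane curve, and double it for conics, is known in geometric design [12, 13].

### Prerequisites for the mathematical problem

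A *path* is a real-analytic map $\gamma:[0,1]\to\mathbb R^L$ with $\gamma'\ne0$. Its parameter $\sigma$ may be any of the arcs in [5], such as the Euclidean, equi-affine or affine arc, provided that this arc is defined and non-degenerate along the path. Its total value is normalized to 1.

A *timing* of order $n$ is a function $\sigma:[0,T]\to[0,1]$ of Sobolev class $H^n$. The trajectory $\mathbf r(t)=\gamma(\sigma(t))$ has cost
$$J_n=\int_0^T\left|\frac{d^n\mathbf r}{dt^n}\right|^2dt .$$

Two kinds of boundary conditions are considered. In both, $\sigma(0)=0$ and $\sigma(T)=1$.

A *rest-to-rest* timing has vanishing derivatives of orders $1,\dots,n-1$ at both ends. Let $T_n=T_n(\gamma)$ be the infimum of the durations of strictly increasing rest-to-rest timings with $J_n\le1$. It does not depend on the choice of parameter. By scaling, the infimum of the cost for a given duration $T$ is
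$$(T_n/T)^{2n-1}.$$

The conditions of [5], with $T=1$, are
$$\dot\sigma=1,\qquad \frac{d^k\sigma}{dt^k}=0\quad(2\le k\le n-1)\qquad\text{at }t=0\text{ and }t=1. \tag{1}$$
Proposition 1 of [5] states that if $\sigma(t)=t$ is optimal under (1), then
$$\gamma'\cdot\gamma^{(2n)}=0. \tag{2}$$

Throughout, the path is fixed and $n$ is sufficiently large. Positive constants $c,C$ may depend on the path and on fixed auxiliary parameters, but not on $n$ or on the timing.

## Methods and Results

### Classes of paths

Let $u=u(\sigma)$ denote a real-analytic parameter with $u'\neq0$.

1. A path is **polynomial** if its coordinates are polynomials in some such $u$. Examples are straight segments, parabolas and parabolic screw lines.
2. A path is **algebraic** if it lies in the nonsingular part of an irreducible algebraic curve in $\mathbb C^L$.
3. A plane path is **exponential** if two complex affine functions of position equal $e^{\mu u}$ and $e^{\nu u}$ along it, where $\mu\nu\ne0$ and $\mu/\nu\notin(0,\infty)$. Circles and ellipses have $\mu,\nu=\pm i$, hyperbolas have $\mu,\nu=\pm1$, and logarithmic spirals have $\mu,\nu=\beta\pm i$. Exponential paths have no inflection points, since $\mu\nu(\nu-\mu)\ne0$.

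The class $\mathcal N$ consists of:

- the algebraic paths that are not polynomial;
- the exponential paths;
- arcs of the spirals $\cosh(\beta u)(\cos u,\sin u)$ and $\sinh(\beta u)(\cos u,\sin u)$ of [5], with $\beta\ne0$, that avoid $u=0$;
- paths that a linear map sends to one of the above, such as elliptic screw lines.

### The least time of a rest-to-rest movement

**Proposition 1.** *Every plane path without inflection points satisfies*
$$\limsup_{n\to\infty}\frac{T_n}{n\ln n}\le\frac{2\ln2}{\pi}.$$
*For every exponential path the limit exists and equals $2\ln 2/\pi$.*

**Proposition 2.** *Every path in $\mathbb R^L$ satisfies $cn\le T_n\le Cn\ln n$. Polynomial paths satisfy $T_n\le Cn$, and paths in $\mathcal N$ satisfy $T_n\ge cn\ln n$. In particular, an algebraic path has $T_n=o(n\ln n)$ if and only if it is polynomial.*

Proposition 1 is proved in Appendices A and B, and Proposition 2 in Appendices B and C. The lower bounds also hold for timings that are not monotone.

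**Example 1.** Join $m$ paths into a chain, with non-parallel tangents at each junction. A trajectory of finite cost has vanishing derivatives of orders $1,\dots,n-1$ as it passes a junction, because the first nonzero one would be parallel to both tangents. The least time for the chain therefore lies between $\sum T_n(\gamma_i)$ and $m^{1/(2n-1)}\sum T_n(\gamma_i)$. A chain of parabolic segments takes time of order $n$. A chain of circular arcs takes time asymptotic to $m(2\ln2/\pi)\,n\ln n$. □

**Example 2.** The bound $cn\ln n$ does not extend to all non-polynomial analytic paths. Let $\omega_n\to\infty$, and consider graphs $y=\sum_{j\ge2}c_jx^j$ over $[0,1]$ with $c_j>0$.

Once $c_2,\dots,c_j$ are chosen, Proposition 2 gives an order $n_j>j$ and a timing on the graph of the partial sum with cost below 1 and duration at most $n_j\omega_{n_j}/j$. Choose all later coefficients so small that this cost stays below 1 and the series is entire. The resulting transcendental graph has $\liminf T_n/(n\omega_n)=0$. □

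### Constant rate of accumulating an arbitrary measurement

**Proposition 3.** *Let $\gamma\in\mathcal N$, with any regular analytic parameter $\sigma$. There is $c>0$ such that, for all large $n$, every timing that satisfies (1) and costs no more than $\sigma(t)=t$ obeys*
$$\max_{0\le t\le1}|\dot\sigma(t)-1|\le e^{-cn}.$$

This applies in particular to every minimizer. The proof is in Appendix C and uses the boundary conditions only at $t=0$.

**Example 3.** A non-circular ellipse parametrized by equi-affine arc violates (2) for every $n$. Nevertheless, optimal trajectories under (1) follow the two-thirds law up to an exponentially small error. If (1) is imposed on Euclidean length instead, optimal trajectories along the same ellipse have constant Euclidean speed up to an exponentially small error. □

### Summary for the known candidates

| Path | Growth of $T_n$ |
|---|---|
| Straight segment, parabola, parabolic screw line, other polynomial paths | order $n$ |
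| Circle, logarithmic spiral | $\sim(2\ln2/\pi)\,n\ln n$ |
| Elliptic screw line | order $n\ln n$ |
| "cosh" and "sinh" spirals away from $u=0$ | order $n\ln n$ |

## Discussion

Equation (2) does not rank its solutions. The cost of starting and stopping does rank them, and among algebraic paths it favors exactly the polynomial ones. These include the straight and parabolic shapes observed in [1, 6]. For circles, the leading term of $T_n$ depends on neither the radius nor the length of the arc.

Proposition 3 limits approximate versions of the criterion of [5]. If constancy of the rate is required only up to a fixed tolerance, then every path in $\mathcal N$ passes the test at all large orders, for every regular analytic measurement.

### Origin of the constant

The following outline may help in reading the proofs. Rescale time so that the $n$-th derivative has size $n^n$. A component of frequency $\kappa n$ may then have amplitude about $\kappa^{-n}$. A trajectory bounded in the strip $|\operatorname{Im}t|\le a$ has amplitudes of at most about $e^{-a\kappa n}$. It needs time $(4a/\pi)\ln n$ to pass between two states of exponentially accurate rest.

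The frequencies with $e^{-a\kappa}>1/\kappa$ have to be removed. Retiming a plane curve can remove one octave, and the quadratic relation satisfied by an exponential path prevents anything better. The offending frequencies fill exactly one octave, $2<\kappa<4$, when
$$a=\tfrac12\ln2 .$$
This value of $a$ is used in the appendices.

### Scope

The results are asymptotic and give no numerical prediction for jerk, $n=3$. They do not classify all analytic paths. In particular, I do not know whether a non-polynomial analytic path can have $T_n=O(n)$.

## Appendix A. Derivation of the lower bound in Proposition 1

The following classical facts are used in the appendices.

- **Two-constants theorem** [10]. Let $f$ be holomorphic with $|f|\le M$ in a domain. If $|f|\le\varepsilon\le M$ on a boundary set of harmonic measure at least $\theta$ at $z$, then $|f(z)|\le\varepsilon^\theta M^{1-\theta}$.
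- **Bernstein's inequalities.** If a function with spectrum in $[-N,N]$ is bounded by $M$ on a horizontal line, then its derivative is bounded there by $NM$, and the function is bounded by $Me^{Nd}$ at distance $d$ from the line. A polynomial of degree $N$ bounded by 1 on $[-1,1]$ is bounded by $\varrho^N$ in the ellipse with foci $\pm1$ and sum of semi-axes $\varrho$.

**Lemma A.1.** *Consider a fixed number of functions $f$ holomorphic in $|z|<8$, with $|f|\le M$, $|f(0)|\ge1/M$ and $M\ge e$. There is a circle $|z|=R\in(3,4)$ on which all of them satisfy*
$$\oint|f'/f|\,|dz|\le C\ln M,\qquad |f|\ge M^{-C}.$$

*Proof.* By Jensen's formula, $f$ has $O(\ln M)$ zeros $z_j$ in $|z|\le7$, and the mean of $|\ln|f||$ on each circle about 0 is at most $3\ln M$. The differentiated Poisson–Jensen formula gives
$$|f'/f|\le C\ln M+\sum_j|z-z_j|^{-1}\qquad(|z|\le4).$$
Integrate over the annulus $3<|z|<4$ and choose a good radius. This gives the first estimate. That estimate bounds the oscillation of $\ln|f|$ on the circle, where $\max|f|\ge1/M$, and the second follows. □

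Write $[P,Q]=\nu P'Q-\mu PQ'$.

**Lemma A.2.** *There is $K_0$ such that the following holds for large $M$. If $P,Q$ satisfy the hypotheses of Lemma A.1 and $|[P,Q]|\le M^{-K_0}$ in $|z|\le4$, then $P,Q$ have no zeros in $|z|\le3$, and $|P'/P|+|Q'/Q|\le C\ln M$ in $|z|\le2$.*

*Proof.* Integrate $[P,Q]/(PQ)$ over the circle of Lemma A.1. The numbers of zeros inside satisfy $|\nu N_P-\mu N_Q|\le M^{C-K_0}$. Since $\mu/\nu\notin[0,\infty)$, the left side is at least $c(N_P+N_Q)$. So both numbers vanish when $K_0>C$ and $M$ is large. Cauchy's formula on the same circle bounds $P'/P$ and $Q'/Q$. □

### Truncation in frequency

Take a rest-to-rest timing on an exponential path, with duration $n\tau$ and cost at most 1. Speed it up by the factor $n$ and extend it by constants to $\mathbb R$. The functions $U=e^{\mu u(t)}$ and $V=e^{\nu u(t)}$ are bounded, their $n$-th derivatives have $L^2$ norms at most $Cn^n$, and $[U,V]=0$.

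Let $U_\kappa,V_\kappa$ be their Fourier truncations to $|\xi|\le\kappa n$, for $\kappa=2,4$. Define the *size* of $f$ on a horizontal line as the sum of the $L^2$ and $L^\infty$ norms of $f$ and $f'$. By Plancherel's theorem, $U-U_\kappa$ and $V-V_\kappa$ have size at most $n^C\kappa^{-n}$ on $\mathbb R$. Together with Bernstein's inequality this gives
$$\|[U_4,V_4]\|_{L^2(\mathbb R)}\le n^C4^{-n}. \tag{A.1}$$

Fix $0<b<a$ and put $c_0=\ln2-2b>0$. By convexity, $b\kappa-\ln\kappa\le-c_0$ on $[2,4]$. Hence $U_4-U_2$ and $V_4-V_2$ have size at most $n^Ce^{-c_0n}$ on each line $\operatorname{Im}t=y$ with $|y|\le b$.

Put $P=U_2$ and $Q=V_2$. For $y_0\le b$ and $M\ge1$, the following implication holds on the strip $|y|\le y_0$:
$$|P|,|Q|\le M\quad\Longrightarrow\quad|[P,Q]|\le n^CMe^{-c_0n}. \tag{A.2}$$

Indeed, by bilinearity, $E=[U_4,V_4]-[P,Q]$ has $L^2$ norm at most $n^CMe^{-c_0n}$ on each line of the strip. The function $[P,Q]$ has spectrum in $[-4n,4n]$, so it equals the truncation of $[U_4,V_4]-E$ to that interval. By (A.1), its $L^2$ norm on each line is at most
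$$n^C\left(e^{4bn}4^{-n}+Me^{-c_0n}\right).$$
Here $e^{4bn}4^{-n}=e^{-2c_0n}$. Passing to the supremum costs a factor $C\sqrt n$, which proves (A.2).

### A strip without zeros

Fix $\delta>0$ with $8\delta<b$ and $17\delta(K_0+2)\le c_0$. Consider the statement

$(H_j)$: *$P,Q$ have no zeros in $|y|\le j\delta$, and $|\ln P|+|\ln Q|=o(n)$ uniformly there.*

On $\mathbb R$ choose $\ln P=\mu u+O(n^C2^{-n})$, and similarly for $Q$. This gives $(H_0)$.

Assume $(H_j)$ and $(j+8)\delta\le b$. Bernstein's inequality gives $|P|,|Q|\le M=e^{17\delta n}$ in $|y|\le(j+8)\delta$. By (A.2), Lemma A.2 applies, after rescaling, to every disc of radius $8\delta$ centered in $|y|\le j\delta$.

Thus $P'/P$ and $Q'/Q$ are holomorphic and $O(n)$ in $|y|\le(j+2)\delta$. Vertical integration shows the same for $\ln P$ and $\ln Q$. These logarithms are $O(1)$ on $\mathbb R$, so the three-lines theorem bounds them by $Cn^{(j+1)/(j+2)}$ in $|y|\le(j+1)\delta$. This is $(H_{j+1})$.

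After finitely many steps, $f=\mu^{-1}\ln P-u(0)$ is holomorphic and bounded by $n$ in $|y|\le b'=b-8\delta$. On the half-line $t\le0$ it is bounded by $ne^{-n/2}$.

The map $t\mapsto\sqrt{e^{\pi t/b'}-1}$ sends the strip slit along this half-line onto the right half-plane, and sends the slit to $[-i,i]$. The harmonic measure of the slit at $t>0$ is therefore $\frac2\pi\arcsin e^{-\pi t/(2b')}$. Apply the two-constants theorem at $t=\tau/2$, and repeat the argument from the other end:
$$0<|u(\tau)-u(0)|\le2n\exp\left(-\frac n\pi e^{-\pi\tau/(4b')}\right)+o(1).$$
The quantity $|u(\tau)-u(0)|$ is fixed by the path. Hence $\tau\ge(4b'/\pi)(\ln n-\ln\ln n-C)$. Letting $b'\uparrow a$ gives $\liminf T_n/(n\ln n)\ge2\ln2/\pi$. □

## Appendix B. Construction of asymptotically optimal timings

Let $\gamma$ be a plane path without inflection points. Fix $a<b<1$, $0<\lambda<\pi/(2b)$ and $0<\eta<1/4$. Put
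$$W=\sqrt{\ln n},\qquad t_k=\lambda^{-1}\ln n+kW,\qquad \rho=e^{-(b-a)\eta n/12},$$
$$I_k=[-t_k,t_k]\cup[n-t_k,n+t_k].$$
Fix an integer $m$, independent of $n$, with $\rho^m\le e^{-n}$.

The timing will traverse the path near $t=0$ and return near $t=n$. The return only serves to make the Fourier transforms finite measures.

Write $A\lesssim B$ for $A\le e^{o(n)}B$. A quantity is *negligible* if it is $O(e^{-Kn})$ for every $K$.

### Norm, cutoffs and filters

For $f(t)=\int e^{i\xi t}\,d\hat f(\xi)$ define
$$\|f\|=\int w\,d|\hat f|,\qquad w(\xi)=\sum_{j=0}^{2n}\frac{(a|\xi|)^j}{j!}.$$
The weight is submultiplicative, so this is a Banach algebra norm. Also $\sup|f^{(j)}|\le j!\,a^{-j}\|f\|$ for $j\le2n$.

Write $\kappa=\xi/n$. Always $w\le e^{a|\xi|}$. Since $5a<2$, also $w\ge\frac12e^{a|\xi|}$ for $|\kappa|\le5$.

Say that $f$ is negligible on a set of values of $\kappa$ if that set contributes negligibly to $\|f\|$. Call $f$ *narrow* if $\|f\|\lesssim1$ and $f$ is negligible on $|\kappa|\ge\varepsilon$ for each fixed $\varepsilon>0$. Sums and products of a fixed number of narrow functions are narrow. Call $f$ *gapped* if it is negligible on
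$$\Omega=\{2+2\eta\le|\kappa|\le4-2\eta\}.$$

Let $\chi$ be the $4n$-fold convolution of the uniform probability density on $[-W/(4n),W/(4n)]$. Then
$$0\le2\pi\hat\chi(\xi)\le\min\left\{1,\left(\frac{4n}{W|\xi|}\right)^{4n}\right\}.$$
For $|\xi|\ge\varepsilon n$ one has $w(\xi)\le e^{a\varepsilon n}(|\xi|/(\varepsilon n))^{2n}$. Since $W\to\infty$, the function $\chi$ is narrow. So are the cutoffs
$$\psi_k=\chi*\mathbf 1_{[-t_{k+1},t_{k+1}]}.$$
They equal 1 on $[-t_k,t_k]$, are positive exactly on $(-t_{k+2},t_{k+2})$, and satisfy $|\psi_k^{(j)}|\le(4n/W)^j$ for $j\le2n+1$.

For a bounded interval $Y$, let $F_Y$ be convolution with
$$\frac{\chi(t)}{2\pi\chi(0)}\int_{nY}e^{i\xi t}\,d\xi .$$
It enlarges supports by at most $W$. Its multiplier is $\mathbf 1_{nY}*\hat\chi/\chi(0)$, where $\hat\chi/\chi(0)$ is a probability density and $\chi(0)\ge1/(2W)$. The multiplier thus lies in $[0,1]$. It differs negligibly from $\mathbf 1_Y(\kappa)$ when $\kappa$ stays a fixed distance from the ends of $Y$.

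### The basic timing

Choose $\delta>0$ so that $\gamma$ is holomorphic, with $\det(\gamma',\gamma'')\ne0$, on the closed complex $3\delta$-neighborhood of $[0,1]$. Put $\psi=\psi_{m+5}$ and
$$v_0(t)=A_n\exp(-\varepsilon_0\cosh\lambda t),\qquad S=v_0*\mathbf 1_{[0,n]},\qquad s_0=(\psi_1v_0)*\mathbf 1_{[0,n]}.$$
The factor $A_n$ is determined by
$$\int\psi_1v_0+\rho^2\int\psi=1. \tag{B.1}$$

For $|y|\le b$,
$$|v_0(t+iy)|\le A_n\exp(-\varepsilon_0\cos(\lambda b)\cosh\lambda t).$$
In particular $|S'|\le2A_n$ in this strip. The limit of $A_n$ tends to 0 with $\varepsilon_0$. Fix $\varepsilon_0>0$ so small that $S$ maps the strip into the $\delta$-neighborhood of $[0,1]$.

**Lemma B.1.** *Let $f$ be holomorphic and bounded by 1 on the $2\delta$-neighborhood of $[0,1]$, and real on the real axis. Then $f(s_0)=f^\flat+f^\sharp$ with real summands such that, uniformly in $f$:*

1. *$\|f^\flat\|\le Cn$, and $f^\flat$ is negligible on $|\kappa|\ge3\eta/2$;*
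2. *$\|f^\sharp\|\le\rho^5$, and $f^\sharp$ is supported in $I_4$.*

*Proof.* The function $f(S)-f(0)$ has $L^1$ norm $O(n)$ on each line of the strip. Its Fourier transform is therefore $O(ne^{-b|\xi|})$. So $\|f(S)\|\le Cn$, and $|\kappa|\ge\eta/2$ contributes at most $Cn\rho^6$ to this norm.

For $|t|\ge t_1$ one has $e^{\lambda|t|}\ge ne^{\lambda W}$. By Cauchy's estimates and Leibniz's rule, the derivative of $(1-\psi_1)v_0$ of order $j\le2n+1$ has $L^2$ norm at most $(Cn)^j\exp(-cne^{\lambda W})$. In general,
$$\|g\|\le C\sum_{j\le2n}\frac{a^j}{j!}\left(\|g^{(j)}\|_2+\|g^{(j+1)}\|_2\right).$$
Hence $\|s_0-S\|$ is negligible. Since $\|f^{(j)}(S)/j!\|\le nC^{j+1}$, Taylor's series shows that $\|f(s_0)-f(S)\|$ is negligible too.

Take $f^\flat=F_{[-\eta,\eta]}f(s_0)/F_{[-\eta,\eta]}1$, where the denominator is a constant negligibly different from 1. The norm bounds follow. The normalized filter reproduces constants, and $s_0$ is locally constant outside $I_3$, which gives the support statement. □

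The determinant condition has not yet been used. For an arbitrary path in $\mathbb R^L$, omit the second term in (B.1). Then $s_0$ is a strictly increasing rest-to-rest timing on $[-t_3,t_3]$, and $|d^n\gamma(s_0)/dt^n|\le Cn\,n!\,a^{-n}$. Rescaling time gives
$$T_n\le Cn\ln n\qquad\text{for every path}. \tag{B.2}$$

### Removing one octave

Introduce a drift $D$ and a carrier $E$:
$$D=\rho^2\,\psi*\mathbf 1_{[0,n]},\qquad E=2^{1-n}\rho\,\big(\psi(t)^2+\psi(t-n)^2\big)\cos2nt .$$
Since $w(2n)\le2^n$, one has $\|D\|\lesssim\rho^2$ and $\|E\|\lesssim\rho$.

**Lemma B.2.** *There are real functions $e_0,\dots,e_{m-1}$, with $e_k$ supported in $I_{5+k}$ and $\|e_k\|\lesssim\rho^{4+k}$, with the following property. For $0\le k\le m$ and*
$$\sigma_k=s_0+D+E-e_0-\dots-e_{k-1},$$
*the trajectory $\gamma(\sigma_k)$ is the sum of a gapped function and a real vector function $g_k$ supported in $I_{4+k}$, with $\|g_k\|\lesssim\rho^{5+k}$.*

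*Proof.* Put $\gamma_j=\gamma^{(j)}/j!$. Lemma B.1 applies to the coordinates of $\gamma_j$, with bounds multiplied by $C^{j+1}$. Thus
$$\gamma(\sigma_0)=\sum_j\gamma_j^\flat(D+E)^j+\sum_j\gamma_j^\sharp(D+E)^j .$$
Take the second sum as $g_0$. For each fixed $j$, $(D+E)^j$ is negligible where $\kappa$ is at distance at least $\eta/2$ from $2\mathbb Z$. So each term of the first sum is gapped. For every fixed $J$, its tail $j>J$ has norm $\lesssim\rho^J$. Hence the whole first sum is gapped.

Given $g_k$ with $k<m$, write
$$g_k=\alpha\,\gamma'(s_0)+\beta\,\gamma''(s_0).$$
Apply Lemma B.1 to the entries of the inverse of the matrix $(\gamma',\gamma'')$. This gives $\|\alpha\|,\|\beta\|\lesssim\rho^{5+k}$. Define
$$\beta_+=F_{[2,4]}\beta,\qquad q=2^{n+1}\rho^{-1}\operatorname{Re}(e^{-2int}\beta_+),\qquad e_k=\alpha+q .$$
These functions are supported in $I_{5+k}$.

For $2-\varepsilon\le\kappa\le4+\varepsilon$, with $0<\varepsilon<1$,
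$$2^nw(\xi-2n)\le2e^{2a\varepsilon n}w(\xi).$$
Elsewhere the multiplier of $F_{[2,4]}$ is negligible and $w(\xi-2n)\le2^nw(\xi)$. As $\varepsilon$ is arbitrary, $\|q\|\lesssim\rho^{4+k}$.

On the support of $q$ the cutoff in $E$ equals 1, so
$$Eq-\beta=(2\operatorname{Re}\beta_+-\beta)+2\operatorname{Re}(e^{-4int}\beta_+).$$
Consequently both $q$ and $Eq-\beta$ are negligible on $2+\eta/2\le|\kappa|\le4-\eta/2$.

Expand $\gamma'$ about $s_0$ in the identity $\gamma(\sigma_k)-\gamma(\sigma_{k+1})=e_k\int_0^1\gamma'(\sigma_k-xe_k)\,dx$. With a remainder satisfying $\|R\|\lesssim\rho^2$, this gives
$$\begin{aligned}
\gamma(\sigma_k)-\gamma(\sigma_{k+1})&=e_k\big(\gamma'(s_0)+E\gamma''(s_0)+R\big)\\
&=g_k+q\,\gamma'(s_0)+(Eq-\beta)\,\gamma''(s_0)+E\alpha\,\gamma''(s_0)+e_kR .
\end{aligned}$$
The functions $q(\gamma')^\flat$ and $(Eq-\beta)(\gamma'')^\flat$ are gapped. One can therefore take
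$$-g_{k+1}=q(\gamma')^\sharp+(Eq-\beta)(\gamma'')^\sharp+E\alpha\,\gamma''(s_0)+e_kR .$$
This function is supported in $I_{5+k}$ and has norm $\lesssim\rho^{6+k}$. □

### Monotonicity and cost

Consider $\sigma_m$ near $t=0$. There $|\dot E|\le Cn2^{-n}\psi$ and $2^{-n}\le\rho^3$. Each $\dot e_k$ is $\lesssim\rho^4$ and is supported where $\psi=1$. Hence $\dot\sigma_m\ge\rho^2\psi/2$.

By (B.1), $\sigma_m$ increases strictly from 0 to 1 on $[-t_{m+7},t_{m+7}]$. It is of class $C^{2n}$ and is constant immediately outside this interval. It is thus a rest-to-rest timing of duration $(2/\lambda+o(1))\ln n$.

The trajectory $\mathbf r=\gamma(\sigma_m)$ has $\|\mathbf r\|\lesssim1$, and $\Omega$ contributes at most $e^{-n}$ to this norm. The ratio $|\xi|^n/w(\xi)$ is bounded as follows.

1. On $\Omega$ it is at most $n!\,a^{-n}\le(en)^n$.
2. For $|\kappa|\le5$ outside $\Omega$ it is at most $2(n|\kappa|2^{-|\kappa|/2})^n\le2((1+\eta)n)^n$.
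3. For $|\kappa|\ge5$ it is at most $(2n)!/(5a^2n)^n\le n^n$, because $5e^2a^2>4$.

Therefore $\sup|d^n\mathbf r/dt^n|\lesssim((1+\eta)n)^n$. Rescaling time gives
$$T_n\le(1+\eta+o(1))\,\frac2\lambda\,n\ln n .$$
Let $\eta\downarrow0$, $\lambda\uparrow\pi/(2b)$ and $b\downarrow a$. Together with Appendix A, this proves Proposition 1. □

## Appendix C. Derivation of Propositions 2 and 3

A linear map multiplies costs by at most a constant. It is therefore enough to treat the first three kinds of paths in $\mathcal N$.

### Logarithmic differentials

Call an analytic complex differential $\omega=\phi(\sigma)\,d\sigma$ on a path *logarithmic* in either of two cases.

(i) The path is exponential and $\omega=du$.

(ii) There are a polynomial $X$ and a polynomial 1-form $\alpha$ on $\mathbb C^L$, a nonconstant polynomial $\Delta$ in one variable, and rational functions $a_1,\dots,a_k$, such that along the path
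$$\Delta(X)\ne0,\qquad \Delta(X)\,\omega=\alpha,\qquad \omega^k+\sum_{i=1}^ka_i(X)(dX)^i\omega^{k-i}=0. \tag{C.1}$$
Each $a_i(x)$ has poles only at roots of $\Delta$, of order less than $i$, and is $O(x^{-i})$ at infinity.

**Lemma C.1.** *Each path of the first three kinds in $\mathcal N$ has finitely many logarithmic differentials with no common zero.*

*Proof.* The exponential case is immediate. For the cosh and sinh spirals take $X=x^2+y^2$, $\Delta=X(X\mp1)$ and $\omega=du$. The required relations follow from $X\,du=x\,dy-y\,dx$ and $(dX)^2=4\beta^2\Delta\,(du)^2$.

Now let the path lie on an irreducible curve $\Gamma$ of degree $k$, with normalization $\widetilde\Gamma$. If $\widetilde\Gamma\cong\mathbb C$, complex conjugation acts on it as reflection in a line. An affine coordinate that is real on this line shows that the path is polynomial.

Otherwise $\widetilde\Gamma$ has positive genus or at least two punctures. Use a basis of the holomorphic forms on its compactification in the first case. In genus zero use $dz/z$, with two of the punctures placed at $0$ and $\infty$. These forms are regular on $\widetilde\Gamma$, have no common zero there, and have at most simple poles at the punctures.

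Choose a complex linear function $X$ such that every level hyperplane meeting the path cuts $\Gamma$ transversally in $k$ nonsingular points. Such an $X$ exists. For each real nonsingular point of $\Gamma$, Bertini's theorem confines the unsuitable $X$ to a proper complex algebraic subset of $\mathbb C^L$. As the point varies, the unsuitable $X$ form a semialgebraic set of real dimension at most $2L-1$.

The map $X:\widetilde\Gamma\to\mathbb C$ is proper of degree $k$. It has critical points, since $\widetilde\Gamma\not\cong\mathbb C$. Let $\Delta$ vanish exactly at its critical values and at the images of the singular points of $\Gamma$. Then $\Delta(X)\ne0$ on the path. The function $\omega/dX$ is regular on $\Gamma\cap\{\Delta(X)\ne0\}$. After replacing $\Delta$ by a power, $\Delta(X)\,\omega/dX$ is the restriction of a polynomial.

Let $(-1)^ia_i$ be the elementary symmetric functions of the $k$ branches of $\omega/dX$. Every branch is $O(|x-x_j|^{-1+1/k})$ near a root $x_j$ of $\Delta$, and $O(1/x)$ at infinity. This gives (ii). □

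### Holomorphic approximation of the rate

**Lemma C.2.** *For a logarithmic differential $\phi\,d\sigma$ there are $K,C$ such that the following holds for large $M$. Let $\mathbf r=\gamma\circ\sigma$ be a $C^1$ trajectory on $[-1,1]$. Let $p$ be holomorphic in $|z|<10$, with $|p|\le M$ and*
$$|\mathbf r-p|+|\mathbf r'-p'|\le M^{-K}\quad\text{on }[-1,1].$$
*Then there is a holomorphic function $G$ in $|z|<2$, constructed from $p$ and $M$ alone, such that*
$$|G|\le C\ln M,\qquad |\phi(\sigma)\sigma'-G|\le1/M\quad\text{on }[-1,1].$$

*Proof.* In this proof the constants $c,C,\theta$ do not depend on $K$.

Suppose that a fixed polynomial $H$ vanishes on $(\mathbf r,\mathbf r')$. Then $|H(p,p')|$ is at most $M^{C-K}$ on $[-1,1]$, and at most $M^C$ in $|z|<9$. The two-constants theorem gives
$$|H(p,p')|\le M^{C-\theta K}\qquad(|z|\le4). \tag{C.2}$$

In case (i), let $P,Q$ be the two affine functions evaluated on $p$. Apply (C.2) to $[P,Q]$, then Lemma A.2 with $M^2$ in place of $M$, and take $G=P'/(\mu P)$.

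In case (ii), put
$$x=X(p),\qquad B=\Delta(x),\qquad g=\alpha_p(p')/B,\qquad \varepsilon=M^{-\theta K/(4k)}.$$
On $[-1,1]$ one has $|B|\ge c$ and $|g-\phi(\sigma)\sigma'|\le M^{C-K}$.

By (C.1), the estimate (C.2) applies to $B^{2k}\big(g^k+\sum a_i(x)x'^ig^{k-i}\big)$. The usual bound for the roots of a monic polynomial gives
$$|g|\le2|x'|\max_i|a_i(x)|^{1/i}+M^C\varepsilon^2\qquad\text{where }|B|\ge\varepsilon,\ |z|\le4 .$$
For large $K$, the conditions on the $a_i$ now imply
$$|g|\le1+C\sum_j\left|\frac{x'}{x-x_j}\right|\qquad\text{where }|B|\ge\varepsilon, \tag{C.3}$$
$$|g|\le C\varepsilon^c|B'/B|+M^C\varepsilon^2\qquad\text{where }\varepsilon\le|B|\le2\varepsilon. \tag{C.4}$$

Apply Lemma A.1 to the functions $x-x_j$, with $M^C$ in place of $M$. For large $K$ it gives a circle $|z|=R$ on which $|B|\ge M^{-C}>2\varepsilon$. By (C.3), $\oint|g|\,|dz|\le C\ln M$ on this circle. Inside it, $B$ has $N\le C\ln M$ zeros. By Rouché's theorem, $B$ takes each value of modulus at most $2\varepsilon$ exactly $N$ times there.

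Within this disc, the coarea formula and the Cauchy–Schwarz inequality give
$$\int_\varepsilon^{2\varepsilon}\operatorname{length}\{|B|=s\}\,ds=\iint_{\varepsilon<|B|<2\varepsilon}|B'|\le C\varepsilon\sqrt N .$$
Choose a regular level $\Sigma=\{|B|=s\}$, with $\varepsilon<s<2\varepsilon$, of length at most $C\sqrt N$. It may be empty. Since $\int_\Sigma|B'/B|\,|dz|=2\pi N$, estimate (C.4) gives $\int_\Sigma|g|\,|dz|\le M^{C-cK}$. Also $\Sigma$ is at distance at least $M^{-C}$ from $[-1,1]$, because $|B'|\le M^C$.

Define
$$G(z)=\frac1{2\pi i}\oint_{|\zeta|=R}\frac{g(\zeta)}{\zeta-z}\,d\zeta .$$
Then $|G|\le C\ln M$ in $|z|<2$. Cauchy's formula on $\{|z|<R,\ |B|>s\}$ gives $|g-G|\le M^{C-cK}$ on $[-1,1]$. Choosing $K$ large completes the proof. □

### Comparison of two timings

**Lemma C.3.** *Let $\phi\,d\sigma$ be logarithmic and $1\le\Lambda\le n$. Suppose that two timings on $[0,1]$ have cost at most $(\Lambda n)^{2n}$ and equal derivatives of orders $0,\dots,n-1$ at $t=0$. Then, with $C$ independent of $\Lambda$,*
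$$\max_{[0,1]}|\phi(\sigma_1)\dot\sigma_1-\phi(\sigma_2)\dot\sigma_2|\le Cn^2\exp(-ne^{-C\Lambda}).$$

*Proof.* Let $I\subset[0,1]$ have length $\ell=1/(10\Lambda)$. Let $p$ be the Taylor polynomial of degree $n-1$ of either trajectory at the left end of $I$. On $I$,
$$|\mathbf r-p|+\ell\,|\dot{\mathbf r}-\dot p|\le\frac{2\ell^{n-1}(\Lambda n)^n}{(n-2)!}\le20n^3(e/10)^n\le e^{-n}.$$
Take $K$ from Lemma C.2 and put $M=e^{n/K}$. By Bernstein's inequality, $|p|\le M$ within complex distance $c\ell$ of $I$, for some $c<1$.

Divide $[0,1]$ into $m\le C\Lambda$ equal intervals of length $h\le c\ell/10$. On each pair of adjacent intervals, rescaled to $[-1,1]$, Lemma C.2 gives functions $G_1,G_2$ bounded by $Cn$. Let $d_j$ be the maximum of $h|\phi(\sigma_1)\dot\sigma_1-\phi(\sigma_2)\dot\sigma_2|$ on the $j$-th interval.

For the first pair take $I=[0,\ell]$. The two Taylor polynomials coincide, so $G_1=G_2$ and $d_1\le2/M$.

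For the $j$-th pair, $|G_1-G_2|\le d_j+2/M$ on $[-1,0]$. Apply the two-constants theorem in the disc $|z|<2$ slit along this segment. With $\varepsilon_j=(d_j+2/M)/n$, it gives $\varepsilon_{j+1}\le C\varepsilon_j^\theta$ for a fixed $0<\theta<1$. Iteration yields $\varepsilon_j\le C\exp(-n\theta^m/K)$ for all $j\le m$. Since $1/h=m\le C\Lambda\le Cn$, the lemma follows. □

### Proof of Proposition 2

The general upper bound is (B.2). For a rest-to-rest trajectory of cost at most 1, Taylor's formula gives $\max|\gamma-\gamma(0)|\le T^{n-1/2}/(n-1)!$. Hence $T_n\ge cn$.

For a polynomial path take $\dot u$ proportional to $t^{n-1}(1-t)^{n-1}$ on $[0,1]$. The trajectory is a polynomial of degree $O(n)$ bounded on $[0,1]$. By Bernstein's inequality and Cauchy's estimate, its $n$-th derivative is at most $C^nn!$. Hence $T_n\le Cn$.

For a path in $\mathcal N$, rescale a rest-to-rest timing of duration $T$ and cost at most 1 to $[0,1]$. Its cost is then at most $(\Lambda n)^{2n}$, where $\Lambda=\max(1,T/n)$. One may assume $\Lambda\le n$. Compare it with $\sigma_2\equiv0$ in Lemma C.3, using a nonzero logarithmic differential, and integrate in time:
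$$0<\max_{0\le s\le1}\left|\int_0^s\phi\right|\le Cn^2\exp(-ne^{-C\Lambda}).$$
Thus $e^{C\Lambda}\ge cn/\ln n$, and so $T\ge cn\ln n$. □

### Proof of Proposition 3

By Cauchy's estimates, the timing $\sigma_2(t)=t$ has cost at most $(\Lambda n)^{2n}$ for some fixed $\Lambda$. The same holds for the given timing $\sigma$.

Let $\Phi$ be the vector of antiderivatives of the differentials in Lemma C.1, so that $\Phi'$ never vanishes. Lemma C.3 and integration give
$$|\Phi'(\sigma)\dot\sigma-\Phi'(t)|\le e^{-cn},\qquad |\Phi(\sigma(t))-\Phi(t)|\le e^{-cn}.$$
For $|s-t|$ below a fixed threshold, $|\Phi(s)-\Phi(t)|\ge c|s-t|$. Since $\sigma(0)=0$, continuity gives $|\sigma(t)-t|\le Ce^{-cn}$ throughout $[0,1]$. The first inequality then gives $|\dot\sigma-1|\le Ce^{-cn}$. Decreasing $c$ completes the proof. □
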